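\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\enq}{\mathtt{enq}}
\newcommand{\deq}{\mathtt{deq}}

\title{A Short Proof of the Memory Lower Bound\\ for Value-Independent Bounded Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential queue of capacity $C$ can keep its elements in $C$ memory locations. Aksenov, Koval, Kuznetsov and Paramonov showed that a queue shared by $T<2C$ processes needs $\Omega(T)$ more. Their theorem concerns deterministic, linearizable, obstruction-free implementations from read, write and CAS that keep elements apart from metadata, are value-independent, and admit $\Theta(TC)$ different values.

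We give a shorter proof in the same model. Given $TC$ different values, it shows that at least $C+\min\{\lfloor T/24\rfloor,\lfloor C/3\rfloor\}$ locations are needed for the elements, which includes the original bound. The original four-step construction and its three-case analysis are replaced by one rule for pausing processes, applied twice, and one counting argument.
\end{abstract}

\section{Introduction}

A process in a non-blocking algorithm may stop just before it updates a memory location and resume much later. If the location has meanwhile returned to its old content, even a compare-and-set (CAS) goes through. Bounded queues are particularly exposed to this \emph{ABA problem}, since they reuse their locations and a client may enqueue the same element again.

Aksenov, Koval, Kuznetsov and Paramonov~\cite{AKKP} proved that protection against such late updates costs memory. Consider a deterministic, linearizable, obstruction-free and value-independent queue of capacity $C$, implemented for $T<2C$ processes from read, write and CAS. If $\Theta(TC)$ different values exist, it must have at least $C+\lfloor (T-24)/24\rfloor$ \emph{value-locations}, the locations reserved for elements. Their proof collects many locations at which paused processes can exchange one value for another. This takes four steps with separate criteria for pausing a process, followed by three cases that depend on how many processes were paused and what they were about to write.

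\paragraph{Our contribution.}
We show that this bookkeeping is unnecessary. We fix a set of locations in advance. In each of two identical phases, we pause the first process that tries to change each of them, whatever it is about to write. Every location of the set that changes in both phases then has the two paused processes that the argument needs. We choose a single such location at the very end, by counting.

We work under the assumptions of~\cite{AKKP} as they are used in that paper; Section~\ref{sec:restrictions} states them in full. Given $TC$ values, we obtain the bound $C+\min\{\lfloor T/24\rfloor,\lfloor C/3\rfloor\}$ for all $T$ and $C$ (Theorem~\ref{thm:main}). For $T<2C$ this is the original bound plus one. The proof relies on no external result.

\section{Memory Overhead: The Intuition}\label{sec:intuition}

We recall the scenario behind the bound, which is due to~\cite{AKKP}. Think of an array in which an enqueue changes a slot from $\bot$ to its argument and a dequeue changes it back. Suppose two processes are paused at the same slot, one about to change $x$ to $\bot$ and the other about to change $\bot$ to $y$. Now fill the queue so that $x$ lands in this slot and is neither the first nor the last element. Let both processes take their steps. The element $y$ has entered the middle of a full queue, and no linearization can explain this.

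A general algorithm may copy elements, move them around, or avoid the locations at which processes are paused. With few spare locations, however, it can protect only a few locations in these ways.

\section{Memory Overhead: The Lower Bound}

\subsection{Proof Overview}

Suppose there are $C+X$ value-locations, and fix any $4X+3$ of them. We load the memory with $C$ new values three times, pausing processes during the first two loadings. All but $2X$ locations receive, in the first loading, a value that has left the memory after the second. All but $2X+2$ locations receive, in the third loading, the only copy of a middle element of the queue. One of our $4X+3$ locations has both properties, and there we play out the scenario of Section~\ref{sec:intuition}.

\subsection{Model}

There are $T\ge1$ deterministic processes, which apply read, write and CAS steps to shared locations. The step $\mathrm{CAS}(\ell,a,b)$ sets $\ell$ to $b$ if $\ell$ holds $a$, and reports whether it did.

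A \emph{bounded queue} of capacity $C\ge1$ is initially empty. The operation $\enq(v)$ appends the value $v$ and \emph{succeeds} if fewer than $C$ elements are present; otherwise it reports failure and has no effect. The operation $\deq()$ removes and returns the oldest element, or returns $\bot$ if there is none. We do not count $\bot$ as a value.

An operation is \emph{complete} if it has returned, and \emph{pending} if it has been invoked but has not returned. A \emph{linearization} of an execution orders all its complete operations and some pending ones. It must obey the specification above, and must put $o$ before $o'$ whenever $o$ returns before $o'$ is invoked. An implementation is \emph{linearizable} if every execution has a linearization. It is \emph{obstruction-free} if every operation that runs alone for long enough returns.

\subsection{Algorithm Restrictions}\label{sec:restrictions}

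The memory consists of \emph{value-locations} and \emph{metadata-locations}. A value-location holds one value or $\bot$, and initially holds $\bot$. The number and size of the metadata-locations are unrestricted. A value is \emph{stored} if some value-location holds it. A process is \emph{idle} if it has never invoked an operation. For a memory state $S$, we write $S[\ell\gets b]$ for the state obtained by putting $b$ in location $\ell$.

\begin{definition}[{\cite[Section 3.3]{AKKP}}]\label{def:vi}
An implementation is \emph{value-independent} if it has the following three properties.
\begin{itemize}
\item[(N)] \emph{Non-creativity.} An operation writes a value to a value-location, or returns a value, only if that value is its argument or the operation has read it from a value-location.

\item[(E)] \emph{Enqueue-value-independence.} After some execution, let $p$ be idle and let $a_1,\dots,a_k,b$ be distinct values that are not stored. Let $p$ enqueue $a_1,\dots,a_k$ alone. If $b$ is used in place of $a_i$, the resulting memory state is the same, except that the value-locations that held $a_i$ hold $b$.

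\item[(D)] \emph{Dequeue-value-independence.} After some execution, let $q$ be idle, let the memory state be $S$, and let $\ell$ be the only value-location holding the value $a$. Suppose that $q$, dequeuing alone until it gets $\bot$, returns $a$ exactly once. Then, for any value $b$, replaying these dequeues from $S[\ell\gets b]$ returns the same sequence with $b$ in place of $a$.
\end{itemize}
\end{definition}

Two points that we have made explicit appear in the proof in~\cite[Section 3.5]{AKKP} rather than in the wording of its definitions. One is the initial content $\bot$. The other is that the replay in (D) keeps the responses of the remaining dequeues, as in the table of operations displayed there. Both proofs use both points.

\subsection{Auxiliary Notions}

Fix a linearizable, obstruction-free and value-independent implementation. A value is \emph{fresh} if it has not yet been the argument of an enqueue.

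\begin{lemma}\label{lem:absent}
Suppose a value $v$ is not stored at some moment, and all later steps belong to operations invoked after that moment, none of which is $\enq(v)$. Then $v$ is not stored or returned later.
\end{lemma}

\begin{proof}
By (N), the first of these operations to store or return $v$ would have to read it from a value-location beforehand.
\end{proof}

Taking the initial moment, we see that a fresh value is not stored, and that no process is about to store it.

\begin{definition}
In a \emph{fill}, one process runs alone and enqueues $C$ distinct fresh values. In a \emph{drain}, one process runs alone and dequeues until it gets $\bot$. A \emph{round} is an opening drain, a fill and a closing drain, performed consecutively and possibly by different processes. A complete round is \emph{clean} if the values returned by its closing drain are exactly those of its fill, in order. Otherwise it is \emph{dirty}.
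\end{definition}

Every operation of a round returns, by obstruction-freedom. Drains are finite, since by linearizability no more values can be returned than have been enqueued. By Lemma~\ref{lem:absent},
\begin{equation}\label{eq:stored}
\text{after the fill of a clean round, all its $C$ values are stored.}
\end{equation}

Call an execution \emph{serial} if the events of each operation are consecutive. Such an execution may have pending operations, but an interrupted operation never resumes.

\begin{lemma}\label{lem:dirty}
A serial execution with at most $P$ pending operations contains at most $P$ disjoint dirty rounds.
\end{lemma}

\begin{proof}
A linearization lists the complete operations in the order in which they ran. Disjoint rounds therefore span disjoint intervals of it, and at most $P$ of these intervals contain a pending operation. In any other interval only the operations of the round occur. There the opening drain empties the queue, the $C$ enqueues succeed, and the closing drain returns their values in order.
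\end{proof}

\subsection{Complete Proof}

\begin{theorem}\label{thm:main}
Consider a deterministic, linearizable, obstruction-free implementation of a bounded queue of capacity $C$ for $T$ processes, from read, write and CAS. If it is value-independent (Section~\ref{sec:restrictions}) and there are at least $TC$ different values, then it has at least
\[
C+\min\{\lfloor T/24\rfloor,\lfloor C/3\rfloor\}
\]
value-locations. In particular, if $T/2<C$, it has more than $C+\lfloor (T-24)/24\rfloor$.
\end{theorem}

The contradiction we aim for is the following.

\begin{lemma}\label{lem:target}
Suppose an execution contains $C$ successful enqueues of $a_1,\dots,a_C$, one after another, and no other enqueue of $a_1$ or $a_C$. Suppose a later drain returns $a_1$, subsequently a value $y\notin\{a_1,\dots,a_C\}$, and subsequently $a_C$. Then the execution has no linearization.
\end{lemma}

\begin{proof}
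In a linearization, the FIFO order would place a successful $\enq(y)$ between $\enq(a_1)$ and $\enq(a_C)$. Just after $\enq(a_C)$, the element $a_1$ has not been dequeued. The queue would then contain all of $a_1,\dots,a_C$ and $y$, exceeding its capacity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the number of value-locations be $C+X$. A single round from the initial state is clean by Lemma~\ref{lem:dirty}, so $X\ge0$ by~\eqref{eq:stored}. Suppose the theorem fails, so that
\[
T\ge 24X+24 \qquad\text{and}\qquad C\ge 3X+3 .
\]
Fix any set $L$ of $4X+3\le C+X$ value-locations, and put $P=2|L|=8X+6$.

\paragraph{The execution.}
We build a serial execution in three phases.

\emph{Phases 1 and 2} follow the same rule. One process, the \emph{runner}, performs rounds. Whenever it is about to change the content of a location in $L$ at which nobody has been paused in the current phase, we pause it and abandon its round. An idle process then becomes the runner and starts a new round. The phase ends as soon as a fill is completed with all its $C$ values stored; the closing drain of that round is skipped.

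\emph{Phase 3} consists of further rounds, with no pausing. In each of them the runner performs the opening drain, an idle process performs the fill, and another idle process performs the closing drain. The phase ends with its first clean round.

At most $P$ processes are paused, so at most $P$ rounds are abandoned. By Lemma~\ref{lem:dirty}, at most $P$ rounds are dirty. Every other round ends its phase, by~\eqref{eq:stored}. Hence the construction finishes within $2P+3$ rounds, of which at most $P+1$ belong to Phase~3. It uses at most $(2P+3)C\le TC$ values and at most $(P+1)+2(P+1)=24X+21\le T$ processes.

\paragraph{The location.}
Let $U$ be the set of values of the last fill of Phase~1. Let $v_1,\dots,v_C$ be the values of the last fill of Phase~3, and let $S$ be the memory state after that fill. We claim that some $\ell\in L$ has both of the following properties.
\begin{itemize}
\item[(a)] At the end of Phase~1, $\ell$ holds a value $x\in U$ that is not stored at the end of Phase~2.
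\item[(b)] In $S$, $\ell$ is the only value-location holding some $v_i$ with $1<i<C$.
\end{itemize}
All of $U$ is stored at the end of Phase~1. At the end of Phase~2, newer values occupy at least $C$ locations, so at most $X$ values of $U$ remain stored. Thus (a) holds for at least $C-X$ of the $C+X$ value-locations, and fails for at most $2X$.

All of $v_1,\dots,v_C$ are stored in $S$, so at most $X$ of them are stored more than once. Thus (b) holds for at least $C-X-2$ value-locations, and fails for at most $2X+2$. Since $|L|>2X+(2X+2)$, the claim follows. Fix such $\ell$, $x$ and $i$.

\paragraph{The paused steps.}
By (a), the content of $\ell$ changed in each of the first two phases. So in each of them a process was paused at $\ell$, while $\ell$ still had the content with which that phase began. The step paused in Phase~1 therefore turns $\bot$ into some $y_1\ne\bot$, and the step paused in Phase~2 turns $x$ into some $y_2\ne x$. Moreover $y_1\ne x$, because the first pause preceded the last fill of Phase~1, and $x$ was still fresh then.

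When $\ell$ holds $x$, we can run the step from Phase~2 and, if $y_2=\bot$, follow it with the step from Phase~1. This replaces $x$ by a value $y\ne x$ and changes nothing else in memory. Also $y\notin\{v_1,\dots,v_C\}$, because these values were fresh at both pauses.

\paragraph{The contradiction.}
Let $p$ and $q$ be the processes that perform the last fill and the last drain of Phase~3. Their round is clean, so (b) and (D) show that, for every value $z$,
\begin{equation}\label{eq:replay}
\text{the drain of $q$ from $S[\ell\gets z]$ returns } v_1,\dots,v_{i-1},z,v_{i+1},\dots,v_C .
\end{equation}

Go back to the moment just before the fill of $p$. The $v_j$ are fresh and hence not stored. Neither is $x$, by (a) and Lemma~\ref{lem:absent}. Let $p$ enqueue $v_1,\dots,v_{i-1},x,v_{i+1},\dots,v_C$ instead, and call the resulting execution $\beta$. By (E) and (b), it ends in memory state $S[\ell\gets x]$.

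All these $C$ enqueues succeed. Indeed, by~\eqref{eq:replay}, a drain of $q$ after $\beta$ would return all their values. No other enqueue could supply any of them: the $v_j$ were fresh, and the only earlier $\enq(x)$ returned before the opening drain of this round began, a drain that left the queue empty.

Finally, extend $\beta$ by the paused steps that replace $x$ with $y$, and then let $q$ drain. The drain starts from $S[\ell\gets y]$, so by~\eqref{eq:replay} it returns $y$ between $v_1$ and $v_C$. By Lemma~\ref{lem:target}, this execution has no linearization, a contradiction.
\end{proof}

\section{Related Work}

The closest work is that of Aksenov et al.~\cite{AKKP}, which contains the only earlier proof of the bound that we know. Besides the model, we take several ideas from it:
\begin{itemize}
\item alternating fills and drains, and charging a disturbed round to a pending operation;
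\item pairing a paused update from $\bot$ with a paused update from $x$, and enqueuing $x$ again;
\item counting the values that are stored only once;
\item the capacity contradiction of Lemma~\ref{lem:target}.
\end{itemize}
What is new here is the construction of the paused steps and the choice of the location. We never count how many processes were paused with each kind of update, and we impose no conditions on the values they expect. The loading that ends Phase~2 forces the second pause and also removes $x$ from memory, as (E) requires.

Arguments that pause processes just before their updates go back to Burns and Lynch~\cite{BL}. Fich, Hendler and Shavit~\cite{FHS} proved linear space bounds for wait-free objects built from conditional primitives. Aghazadeh and Woelfel~\cite{AW} bounded the cost of detecting ABA with bounded base objects. Jafarizadeh~\cite{J} recently determined the number of buffers needed to publish records by a direct CAS; that lower bound also fixes a set of slots in advance and pauses writers against it. These results concern other objects or progress conditions.

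\section{Discussion}

The proof asks little of a paused step: it accesses one location, and its effect depends only on the content of that location. Fetch-and-add on metadata is therefore covered as well. Store-conditional is not, since its effect depends on the history of the location.

Two thirds of the process budget go to Phase~3, only because (E) and (D) are stated for processes that have never run. Suppose they are assumed for every process without a pending operation. Then the runner can perform all drains of Phase~3 and one further process all its fills, so $P+2=8X+8$ processes suffice. Under this stronger assumption, and with $2TC$ values, the same proof gives $C+\min\{\lfloor T/8\rfloor,\lfloor C/3\rfloor\}$ value-locations. We do not know the optimal constant under either assumption.

\end{document}
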